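\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\on}{\Omega_{\mathrm{on}}}
\newcommand{\off}{\Omega_{\mathrm{off}}}

\title{Maximal Sparsity with Clustered Dictionaries: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Xin, Wang, Gao and Wipf (2016) states that a gated, unfolded form of iterative hard thresholding can identify the support of a sparse vector even when the dictionary columns are packed into tight clusters. Their argument has a coarse phase and a fine phase, each resting on an imported recovery theorem, and it requires the cluster width to be small. We give a self-contained proof with a single phase, built around one line of inequalities. Under the same hypothesis it covers every cluster width, uses the same weights in all layers, and bounds the depth explicitly. We also settle a stronger reading of the theorem, in which restricted isometry is assumed only on as many clusters as the signal may occupy. That statement is true when this number is at least two, and false when it is one.
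\end{abstract}

\section{Introduction}

Given a dictionary $\Phi\in\R^{n\times m}$ and an observation $y\in\R^n$, sparse estimation asks for a solution of
\begin{equation}\label{eq:l0}
\min_x \|x\|_0 \quad\text{s.t. } y=\Phi x,
\end{equation}
where $\|x\|_0$ is the number of nonzero entries of $x$. Iterative hard thresholding (IHT) solves this problem when all small sets of columns are nearly orthonormal \citep{BD09}. A single pair of nearly parallel columns is enough to void that guarantee.

Following \citet{GL10}, one can regard the iterations of such an algorithm as the layers of a network and then alter the weights. \citet{XWGW16} asked whether this freedom enlarges the class of dictionaries that can be handled. Their main theoretical result, the proposition in their Section~4, concerns dictionaries whose columns form clusters of width $\epsilon$. It asserts that a gated network, called adaptive IHT (A-IHT), finds the correct support in finitely many layers. The hypothesis constrains only the cluster centers and the within-cluster details, so $\Phi$ itself may be arbitrarily coherent. Clustered dictionaries reappear in the experiments of \citet{HXW17}, but we know of no later proof of this result.

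The original proof proceeds from coarse to fine. It expands the normalized columns in $\epsilon$, treats the details as noise, and locates the active clusters using the noisy recovery theorem of \citet{BD09}. A residual test detects the end of this phase. The weights are then replaced, the remaining clusters are gated off, and a modification of a theorem of \citet{CPB11} on partially known supports finishes the argument.

Our observation is that the coarse phase can be deleted. The second phase of \citet{XWGW16} already writes $y$ exactly as a sparse combination of centers and details. If $s$ is the sparsity of that representation, the assumed isometry order falls short of the $3s$ required by \citet{BD09}, but it is at least $2s$. Order $2s$ suffices for IHT with a slightly shortened step, with no prior knowledge of the support.

This last fact is due to \citet{GK09}, and was extended to unions of subspaces by \citet{B11}. \citet{F12} gave short analyses of IHT that start from the nearest-point property of thresholding. We prove the contraction we need in one line, which is a condensed form of these arguments; we do not claim it as a new result about IHT.

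\subsection{Paper Overview}

Section~\ref{sec:model} recalls the model and the theorem to be proved. Section~\ref{sec:shared} gives our network and its guarantee, which contains that theorem. Section~\ref{sec:local} treats the stronger reading and is not needed for the main result. Section~\ref{sec:end} concludes, and the proofs are collected in the Appendix. None of them invokes an outside recovery theorem.

\subsection{Summary of Contributions}

\begin{itemize}
\item We prove the theorem of \citet{XWGW16} with no expansion in $\epsilon$, noise analysis, switching rule, or theory of partially known supports.
\item The same proof removes the restriction on $\epsilon$. It also covers signals whose coefficients cancel within a cluster, which the original coarse phase cannot see.
\item We determine exactly when the isometry hypothesis can be confined to as many clusters as the signal may occupy.
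\end{itemize}

\section{From Clustered Dictionaries to a Lifted Problem}\label{sec:model}

Throughout, $\|\cdot\|$ is the Euclidean norm, and $w_T$ agrees with $w$ on the index set $T$ and vanishes elsewhere. The operator $H_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily, and zeroes the rest. Thus $H_k[g]$ is a $k$-sparse vector nearest to $g$.

\subsection{Introduction to the Model}

\begin{definition}[Restricted Isometry Constant]
For a matrix $B$, let $\delta_k[B]$ be the least $\delta\ge0$ such that
$(1-\delta)\|h\|^2\le\|Bh\|^2\le(1+\delta)\|h\|^2$ whenever $\|h\|_0\le k$.
\end{definition}

The next two definitions are those of \citet{XWGW16}.

\begin{definition}[Clustered Dictionary Model]
Take centers $U=[u_1,\dots,u_c]\in\R^{n\times c}$ and details $A=[A_1,\dots,A_c]\in\R^{n\times m}$, both with unit columns, where $A_j$ has $m_j$ columns. Take also vectors $v_j\in\R^{m_j}$ and a width $\epsilon>0$. The associated clustered dictionary is
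\[
\Phi=[\,u_1v_1^\top+\epsilon A_1,\ \dots,\ u_cv_c^\top+\epsilon A_c\,]\,N,
\]
where the positive diagonal matrix $N$ normalizes the columns. The set of clusters in which $x\in\R^m$ has a nonzero entry is denoted $\mathcal S_c(x)$.
\end{definition}

\begin{definition}[A-IHT]
An A-IHT algorithm starts from the state $\xi^{(0)}=0$ and iterates
\[
\xi^{(t+1)}=H_{k^{(t)}}\big[\Psi^{(t)}\xi^{(t)}+\Gamma^{(t)}y\,;\ \on^{(t)},\off^{(t)}\big].
\]
Here the entries in $\on^{(t)}$ pass unchanged, those in $\off^{(t)}$ are zeroed, and $H_{k^{(t)}}$ acts on the others. The weights, and the rules for computing $k^{(t)}$ and the two gates, are fixed in advance.
\end{definition}

As in the original construction, the state need not have length $m$, and the gate rules may consult $y$ and the states computed so far.

Fix positive integers $k_x$ and $k_c$. The signals to be recovered are those with
\begin{equation}\label{eq:signal}
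y=\Phi x^*,\qquad \|x^*\|_0\le k_x,\qquad |\mathcal S_c(x^*)|\le k_c .
\end{equation}
We assume $x^*\ne0$, since otherwise every state is zero and there is nothing to prove. Write $A(\mathcal J)=[A_j:j\in\mathcal J]$, and consider the condition
\[
\mathrm{C}(r):\qquad \delta_{3k_x+k_c}\big[\,[U,A(\mathcal J)]\,\big]<1/\sqrt{32}
\quad\text{for all }\mathcal J\subseteq\{1,\dots,c\}\text{ with }|\mathcal J|\le r .
\]
The theorem of \citet{XWGW16} then reads as follows.
\begin{quote}
\emph{Under $\mathrm C(c)$, some A-IHT algorithm produces the support of any $x^*$ satisfying \eqref{eq:signal} in finitely many iterations, provided that $\epsilon$ is small enough.}
\end{quote}

\subsection{Lifting the Signal}

Let $V\in\R^{m\times c}$ be block diagonal with blocks $v_1,\dots,v_c$, so that $\Phi=(UV^\top+\epsilon A)N$. Put
\[
B=[U,A],\qquad
w^*=\begin{bmatrix}V^\top Nx^*\\ \epsilon Nx^*\end{bmatrix},\qquad
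s=k_x+\min\{k_x,k_c\}.
\]
The upper part of $w^*$ is supported in $\mathcal S_c(x^*)$, which has at most $\min\{k_x,k_c\}$ elements. The lower part has exactly the support of $x^*$. Hence, for every $\epsilon>0$,
\begin{equation}\label{eq:lift}
y=Bw^*,\qquad \|w^*\|_0\le s,\qquad 2s\le 3k_x+k_c .
\end{equation}
We write $\gamma=\min\{\epsilon N_{ii}|x_i^*|:x^*_i\neq0\}$ for the smallest nonzero magnitude in the lower part.

\section{Analysis using Shared Layer-Wise Weights}\label{sec:shared}

Our network runs IHT on $B$ with step size $5/6$, and reports those detail coefficients that exceed a shrinking threshold $\tau_t$. Starting from zero, it computes
\begin{align}
w^{(t+1)}&=H_s\Big[w^{(t)}+\tfrac56B^\top\big(y-Bw^{(t)}\big)\Big],\label{eq:iht}\\
x_i^{(t+1)}&=\begin{cases}
w^{(t)}_{c+i}/(\epsilon N_{ii})&\text{if }|w^{(t)}_{c+i}|>\tau_t,\\
0&\text{otherwise.}
\end{cases}\label{eq:read}
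\end{align}
This is an A-IHT algorithm with $k^{(t)}=s$ and
\[
\xi=\begin{bmatrix}w\\x\end{bmatrix},\qquad
\Psi=\begin{bmatrix}I-\frac56B^\top B&0\\ [\,0,\ (\epsilon N)^{-1}]&0\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}\frac56B^\top\\0\end{bmatrix}.
\]
The coordinates of $w$ are ungated. Each coordinate of $x$ lies in $\on^{(t)}$ or $\off^{(t)}$ according to the test in \eqref{eq:read}.

\begin{proposition}\label{prop:main}
Let $\Phi$ be a clustered dictionary of any width $\epsilon>0$ that satisfies $\mathrm C(c)$, and set $\tau_t=2^{(1-t)/2}\|y\|$. For every $x^*$ satisfying \eqref{eq:signal}, the network \eqref{eq:iht}--\eqref{eq:read} has $\supp x^{(t+1)}\subseteq\supp x^*$ for all $t\geq0$, and
\[
\supp x^{(t+1)}=\supp x^*\qquad\text{for all } t>3+2\log_2\big(\|y\|/\gamma\big).
\]
\end{proposition}

Several comments help to compare this with the original result.
\begin{itemize}
\item One algorithm serves all signals and is not told $\gamma$. Its support estimates depend only on $U$, $A$, $s$ and $y$. Each layer costs one multiplication by $B$, one by $B^\top$, and a thresholding.

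\item Success can be recognized. If $y=\Phi x$ with $\supp x\subseteq\supp x^*$, then the lift of $x-x^*$ is an $s$-sparse null vector of $B$, so $x=x^*$. The reported support is therefore complete exactly when its columns span $y$, and least squares then returns $x^*$.

\item The original proof identifies the active clusters with the nonzero center coefficients. A center coefficient is a weighted sum over its cluster, and can vanish when the cluster is active. Proposition~\ref{prop:main} reads the support from the details, where no such cancellation occurs.

\item The weights are shared, and the gates never feed back into \eqref{eq:iht}. This is consistent with the limitations of shared weights discussed by \citet{XWGW16}, which concern layers of width $m$. Here the $c$ extra coordinates of $w$ take the place of layer-dependent weights.

\item The proof uses only $\delta_{2s}[B]\le1/5$.
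\end{itemize}

\section{Analysis using Cluster-Level Gates}\label{sec:local}

The theorem of \citet{XWGW16} is stated with $|\mathcal J|\le c$. The remarks following it, however, stress that only small sub-dictionaries need to be well conditioned, which suggests that the weaker hypothesis $\mathrm C(k_c)$ may have been intended. We now settle that version as well.

Group the coordinates of $w$ into $c$ \emph{blocks}, where block $j$ consists of center $j$ and the details of cluster $j$. Let $k=\max\{k_c,2\}$. Call an index set \emph{admissible} if it has at most $s$ elements and meets at most $k$ blocks. The support of $w^*$ is admissible, as is any subset of an admissible set. We replace \eqref{eq:iht} by
\begin{equation}\label{eq:gated}
g^{(t)}=w^{(t)}+B^\top\big(y-Bw^{(t)}\big),\qquad w^{(t+1)}=\big(g^{(t)}\big)_{T_t}.
\end{equation}
For even $t$ the layer \emph{selects} an admissible $T_t$ that maximizes $\|(g^{(t)})_{T_t}\|$. For odd $t$ it \emph{holds} the previous choice, $T_t=T_{t-1}$. Together with \eqref{eq:read}, this is again A-IHT with shared weights: the coordinates of $w$ in $T_t$ are gated on, and the others are gated off.

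\begin{proposition}\label{prop:local}
Let $\Phi$ be a clustered dictionary of any width $\epsilon>0$ that satisfies $\mathrm C(\max\{k_c,2\})$, and set $\tau_t=2(15/16)^{\lfloor t/2\rfloor}\|y\|$. For every $x^*$ satisfying \eqref{eq:signal}, the network given by \eqref{eq:gated} and \eqref{eq:read} has $\supp x^{(t+1)}=\supp x^*$ as soon as $2\tau_t<\gamma$.
\end{proposition}

The ingredients of this network have well-known antecedents.
\begin{itemize}
\item Selection is a model-based thresholding step in the sense of \citet{BCDH10}. Holding the support for a further gradient step is the device used in the fast variant of hard thresholding pursuit \citep{F11}.

\item The selection gate can be computed by dynamic programming \citep{XYY14,BBCKS16}. Within a block it is best to keep the largest entries. One therefore scans the blocks, recording the greatest squared norm attainable for each number of blocks and entries used. After sorting, this takes $O(cks^2)$ operations.
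\end{itemize}

Proposition~\ref{prop:local} proves the stronger reading for all $k_c\ge2$. For $k_c=1$ that reading is false, although it survives for the non-cancelling signals that the original argument addresses. Below, $\nu\in\R^m$ is the concatenation of $v_1,\dots,v_c$.

\begin{proposition}\label{prop:one}
Let $k_c=1$.
\begin{enumerate}
\item[(i)] There are $U$, $A$, $\nu$ satisfying $\mathrm C(1)$ with $k_x=2$, and two signals as in \eqref{eq:signal} with different supports, that produce the same $y$ for every $\epsilon>0$.
\item[(ii)] Under $\mathrm C(1)$, there is an A-IHT algorithm with the following property. If $x^*$ satisfies \eqref{eq:signal}, $\nu$ has no zero on $\supp x^*$, and $\sum_i\sign(\nu_i)x_i^*\ne0$, then it produces $\supp x^*$ in finitely many iterations for all $\epsilon$ below a positive bound, which may depend on $x^*$.
\end{enumerate}
\end{proposition}

\section{Conclusions}\label{sec:end}

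A clustered dictionary is the product of a restricted isometry and a map that at most doubles sparsity. Once the signal is lifted through that map, ordinary thresholding recovers it, whatever the width of the clusters. Under the stated hypothesis, gates serve only to read off the support. When the isometry is assumed on just a few clusters at a time, gates that confine each iterate to a few clusters restore the guarantee. Both networks use the factors $U$ and $A$, as the original one does, and we make no claim about whether training would find these weights.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:main}}

Let $M=I-\frac56B^\top B$ and $q(h)=h^\top Mh$. By $\mathrm C(c)$ and \eqref{eq:lift} we have $\delta_{2s}[B]<1/\sqrt{32}<1/5$, so
\begin{equation}\label{eq:q}
0\le q(h)\le\tfrac13\|h\|^2\qquad\text{whenever }\|h\|_0\le2s .
\end{equation}
Put $h=w^{(t)}-w^*$ and $h'=w^{(t+1)}-w^*$. Each of $h$, $h'$ and $h'-h$ is a difference of two $s$-sparse vectors, so \eqref{eq:q} applies to all three.

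The argument of $H_s$ in \eqref{eq:iht} equals $w^*+Mh$. Since $w^*$ is $s$-sparse, $w^{(t+1)}$ is at least as close to this vector as $w^*$ is; that is, $\|h'-Mh\|\le\|Mh\|$. Squaring gives
\[
\|h'\|^2\;\le\;2h'^\top Mh\;=\;q(h')+q(h)-q(h'-h)\;\le\;\tfrac13\|h'\|^2+\tfrac13\|h\|^2 .
\]
Thus $\|h'\|^2\le\frac12\|h\|^2$. As $w^{(0)}=0$ and $\|w^*\|^2\le\frac54\|Bw^*\|^2\le2\|y\|^2$, it follows that
\begin{equation}\label{eq:err}
\|w^{(t)}-w^*\|\le\tau_t\qquad\text{for all }t\ge0 .
\end{equation}

If $x_i^*=0$, then \eqref{eq:err} gives $|w^{(t)}_{c+i}|\le\tau_t$, so \eqref{eq:read} never reports $i$. If $x_i^*\ne0$, then $|w^{(t)}_{c+i}|\ge\gamma-\tau_t$, so \eqref{eq:read} reports $i$ whenever $2\tau_t<\gamma$. This is the stated condition on $t$. \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:local}}

In this proof $M=I-B^\top B$. Two admissible sets may together meet more than $k$ blocks, so we first bound their interaction by averaging. The factor $k/\sqrt{pq}$ below is the one obtained by \citet{CZ13} for ordinary sparse vectors with disjoint supports.

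\begin{lemma}\label{lem:cross}
Assume $\mathrm C(k)$. If $R$ and $\supp b$ are admissible, then $\|(Mb)_R\|\le\frac38\|b\|$. If moreover $\supp b\subseteq R$, then $\|(Mb)_R\|\le\frac3{16}\|b\|$.
\end{lemma}

\begin{proof}
Let $\delta=1/\sqrt{32}<3/16$. Suppose that $a'$ and $b'$ have admissible supports whose union meets at most $k$ blocks. The union has at most $2s$ elements, so by $\mathrm C(k)$ the corresponding principal submatrix of $M$ has all its eigenvalues in $[-\delta,\delta]$. Hence
\begin{equation}\label{eq:bilinear}
|a'^\top Mb'|\le\delta\|a'\|\|b'\| .
\end{equation}
Set $a=(Mb)_R$, so that $\|a\|^2=a^\top Mb$. Applying \eqref{eq:bilinear} to $a$ and $b$ proves the second claim, and also the first when $c\le k$.

When $c>k$, choose a list of exactly $k$ blocks covering $\supp a$, and another covering $\supp b$. Let $p=\lfloor k/2\rfloor$ and $q=k-p$. Form $a'$ from $a$ by keeping a uniformly random set of $p$ blocks from its list. Independently, form $b'$ from $b$ by keeping $q$ blocks from its list. Then $\E a'=\frac pk a$ and $\E\|a'\|^2=\frac pk\|a\|^2$, and likewise for $b'$ with $q$ in place of $p$. By independence, \eqref{eq:bilinear} and Cauchy--Schwarz,
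\[
\frac{pq}{k^2}\|a\|^2=\E\big[a'^\top Mb'\big]\le\delta\,\E\big[\|a'\|\|b'\|\big]\le\delta\,\frac{\sqrt{pq}}{k}\,\|a\|\|b\| .
\]
Since $k\ge2$, we have $\frac13\le\frac pk\le\frac12$, and so $pq/k^2\ge2/9$. Therefore $\|a\|\le\frac{3}{\sqrt2}\,\delta\|b\|=\frac38\|b\|$.
\end{proof}

Let $S=\supp w^*$. For an iterate $w$ supported in an admissible set $T$, the error $h=w-w^*$ splits as $h=h_T-w^*_{S\setminus T}$. We track the norms of the two parts,
\[
\alpha=\|w^*_{S\setminus T}\|,\qquad \beta=\|h_T\| .
\]
Suppose that, before a selecting layer,
\begin{equation}\label{eq:inv}
\alpha\le\rho,\qquad\beta\le\rho/2 .
\end{equation}
This holds initially with $T=\emptyset$ and $\rho=\|w^*\|$. We show that two layers later it holds with $\frac{15}{16}\rho$ in place of $\rho$.

The selecting layer forms $g=w^*+Mh$ and chooses a set $T'$. Let $\alpha',\beta'$ be the new values. Applying Lemma~\ref{lem:cross} to the two parts of $h$ gives
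\[
\beta'=\|(Mh)_{T'}\|\le\tfrac38(\alpha+\beta)\le\tfrac9{16}\rho,
\qquad
\|(Mh)_S\|\le\tfrac3{16}\alpha+\tfrac38\beta\le\tfrac6{16}\rho .
\]
Next comes a standard exchange step (compare \citealp[Lemma~2.1]{ZL20}). Since $S$ is admissible, $\|g_S\|\le\|g_{T'}\|$. Cancelling the common entries gives $\|g_{S\setminus T'}\|\le\|g_{T'\setminus S}\|=\|(Mh)_{T'\setminus S}\|\le\beta'$. Consequently
\[
\alpha'=\|w^*_{S\setminus T'}\|\le\|g_{S\setminus T'}\|+\|(Mh)_S\|\le\tfrac{15}{16}\rho .
\]
The holding layer leaves $T'$, and hence $\alpha'$, unchanged. By Lemma~\ref{lem:cross} it replaces $\beta'$ by
\[
\beta''\le\tfrac38\alpha'+\tfrac3{16}\beta'\le\tfrac{117}{256}\rho\le\tfrac12\cdot\tfrac{15}{16}\rho .
\]
This completes the induction.

Both before and after the selecting layer, the error has norm at most $\frac32\rho$. Also $\|w^*\|\le\frac43\|y\|$, by $\mathrm C(k)$ on the admissible set $S$. Hence \eqref{eq:err} holds with the present $\tau_t$, and the last paragraph of the proof of Proposition~\ref{prop:main} shows that the support is exact once $2\tau_t<\gamma$. \hfill$\square$

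\subsection*{Proof of Proposition~\ref{prop:one}}

(i) Let $e_1,\dots,e_5$ be the standard basis of $\R^5$. Take $U=[e_1,e_2]$ and $A_1=A_2=[e_3,e_4,e_5]$, and let every entry of $\nu$ be $1$. Each $[U,A_j]$ has orthonormal columns, so $\mathrm C(1)$ holds. The signals $(1,-1,0,0,0,0)^\top$ and $(0,0,0,1,-1,0)^\top$ each occupy one cluster, and both give
\[
y=\frac{\epsilon}{\sqrt{1+\epsilon^2}}\,(e_3-e_4).
\]

(ii) Let $j$ be the active cluster, and let $z=\sum_i\sign(\nu_i)x_i^*\neq0$. As $\epsilon\to0$, column $i$ of $\Phi$ tends to $\sign(\nu_i)u_j$ for each $i\in\supp x^*$, so $y\to zu_j$. By $\mathrm C(1)$ no two centers are parallel, so $|u_l^\top u_j|<1$ for $l\ne j$. For all small $\epsilon$, a first layer computing $H_1[U^\top y]$ therefore has support $\{j\}$.

Now reset the state with a layer of zero weights, and run \eqref{eq:iht}--\eqref{eq:read} with the details outside cluster $j$ gated off. This is the network of Proposition~\ref{prop:main} with $[U,A_j]$ in place of $B$. That matrix has $\delta_{2s}<1/5$ and contains every column used by $w^*$, so the proof of Proposition~\ref{prop:main} applies. \hfill$\square$

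\end{document}
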